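# BOUNDARY REDUCTION FOR GAUSSIAN ACCEPTANCE RULES BY ONE REFLECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rule that certifies a parameter as safe must control its error at every unsafe value. Suppose the estimate is scalar and Gaussian with known standard error, the safe set is a finite union of closed intervals, and accepted observations lie at least one standard error inside those intervals. The main theorem of *Calibrating Verified Task Sets with Limited Measurements* says that the worst error is then the largest error at an endpoint. We give a simpler proof of the full statement. Reflecting the nearest endpoint through an unsafe parameter shows that the worst error $M$ and the largest endpoint error $B$ satisfy $2M\le B+M$. The proof does not distinguish bounded gaps from exterior rays, differentiate the risk, or locate a maximizer. It also applies to any location error whose density is convex on each tail beyond the acceptance margin.

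## 1 INTRODUCTION

There are infinitely many ways for a parameter to be unsafe, but a calibration routine can check only finitely many. Anonymous (n.d.), called the source paper below, resolves this for a scalar Gaussian estimate and a safe set made of $K$ closed intervals. If acceptance keeps a margin of one standard error, the $2K$ endpoints are the only parameters to check. That theorem supplies the risk constraints for the paper's calibration and allocation procedures.

The original proof determines the shape of the risk on each piece of the unsafe set. On bounded gaps it differentiates twice under the integral and applies the maximum principle for convex functions. On the left and right rays it uses a first derivative to obtain monotonicity. It then combines the cases.

We show that this shape information is unnecessary. An unsafe parameter is the midpoint of its nearest endpoint and the mirror image of that endpoint. Its risk is at most the average of the risks at those two points. One of them is at most the endpoint maximum, and the other is at most the supremum being sought. Taking that supremum finishes the proof.

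**Scope.** Theorem 1 is the source paper's result, with the same assumptions and conclusions. Our contribution is its proof, given in full in Appendix A.1. The original argument is already short, and both arguments rest on the curvature of the Gaussian tails. The simplification is in passing from that fact to the supremum. We do not relax the Gaussian margin or treat vector parameters.

## 2 THE CERTIFICATION PROBLEM AND ITS RISK

Let $Y\sim N(\theta,s^2)$, where $s>0$ is known and $\theta\in\mathbb R$. The safe set is

$$S=\bigcup_{i=1}^K[\ell_i,u_i],\qquad \ell_i\le u_i<\ell_{i+1}, \tag{1}$$

with $K\ge1$. Its endpoint set is $E=\{\ell_1,u_1,\dots,\ell_K,u_K\}$. Given radii $z_1,\dots,z_K$, the rule accepts when $Y$ belongs to

$$A=\bigcup_{i=1}^K[\ell_i+z_is,\;u_i-z_is], \tag{2}$$

where a reversed interval is empty. Write $p(\theta)=\mathbb P_\theta\{Y\in A\}$. The unsafe risk of the rule is $\sup_{\theta\notin S}p(\theta)$. We use $\phi$ and $\Phi$ for the standard normal density and distribution function.

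## 3 BOUNDARY REDUCTION BY REFLECTION

**Theorem 1** (Boundary reduction; Theorem 1 of the source paper). *In the setting (1)–(2), with known $s>0$ and $\min_i z_i\ge1$,*

$$\sup_{\theta\notin S}p(\theta)=\max_{b\in E}p(b). \tag{3}$$

*Each $p(b)$ is a limit of values at unsafe parameters and a sum of Gaussian interval probabilities. All endpoint values can be computed with $O(K^2)$ evaluations of $\Phi$.*

**Why one step is enough.** Let $M$ and $B$ be the left and right sides of (3). From an unsafe $\theta$, step in both directions by the distance $h$ to the nearest endpoint. Neither step enters the interior of $S$, and one lands on an endpoint. The margin keeps all accepted observations in the convex tails of the density, so

$$2p(\theta)\le p(\theta-h)+p(\theta+h)\le B+M.$$

Hence $2M\le B+M$. Appendix A.1 checks each step.

### 3.1 WHAT THE REFLECTION REMOVES, AND WHAT IT KEEPS

Table 1 compares the argument with the source proof and with the closest alternative we know. That alternative adapts the classical bound on the modes of a Gaussian mixture (see Zickert & Yarman, 2019). For a rule with positive acceptance probability, one shows that $p''>0$ off $S$, so no unsafe point is a local maximum. One then uses decay at infinity to show that a maximizer exists on the closure of the unsafe set.

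Table 1: Ingredients of three proofs of (3). All three use the curvature of the Gaussian tails and the continuity of $p$.

| Ingredient | Source proof | Mode argument | Reflection |
|---|---|---|---|
| Cases | Gaps, left ray, right ray | One | One |
| Differentiation of the risk | Yes | Yes | No |
| Control of unbounded pieces | Monotonicity | Decay at infinity | $p\le1$ |
| Final step | Convex maximum principle on each gap | Existence of a maximizer and second-derivative test | Subtract $M$ |

One could shorten the source proof by integrating convexity directly and treating $\pm\infty$ as extra endpoints. That version still needs the decomposition into components, the maximum principle on each, and a limit at infinity. The reflection needs none of these. Its only Gaussian input is a three-point inequality, which Appendix A.2 also verifies without derivatives.

### 3.2 OTHER ERROR LAWS

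The proof carries over to arbitrary closed safe sets and to other densities with convex tails.

**Proposition 2** (Convex tails). *Let $Y=\theta+\xi$, where $\xi$ has a density $f$ that is finite and convex on each of $(-\infty,-r]$ and $[r,\infty)$ for some $r>0$. Let $S$ be a nonempty, closed, proper subset of $\mathbb R$. Let $A$ be a Borel set whose points all have distance at least $r$ from $\mathbb R\setminus S$. Then*

$$\sup_{\theta\notin S}\mathbb P_\theta\{Y\in A\}=\sup_{b\in\partial S}\mathbb P_b\{Y\in A\}.$$

The unit-variance Laplace density is convex on each side of zero. The unit-variance Student-$t_3$ density is proportional to $(1+x^2)^{-2}$, whose second derivative $(20x^2-4)(1+x^2)^{-4}$ is nonnegative for $|x|\ge1/\sqrt5$. After scaling by $s$, both laws satisfy the hypothesis with $r=s$.

Appendix C.2 of the source paper evaluates boundary risks for these two laws without claiming that they give the supremum. Proposition 2 shows that they do, provided all $2K$ endpoints are evaluated and every radius is at least one.

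## 4 RELATED WORK AND LIMITS OF THE CONTRIBUTION

**Worst-case errors of tests.** Theorem 1, and the observation that a one-standard-error margin places accepted observations in the convex tails, come from the source paper. The single-interval case is classical equivalence testing. There the power function is symmetric and decreases away from the midpoint (Romano, 2005, Section 2). Eggers & Li (2026, Appendix D.1) locate the worst misclassification probability for a three-region partition at a boundary by checking regions separately.

**Modes of Gaussian mixtures.** Zickert & Yarman (2019) prove that every mode of a finite mixture of spherical Gaussians in $\mathbb R^d$, with common variance $\sigma^2$, lies within $\sqrt d\,\sigma$ of a component mean. They describe the scalar case as already known. Since $p$ is a continuous superposition of Gaussian densities centered in $A$, their Hessian argument gives the alternative in Table 1. Our proof does not use their result.

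**Steps to the nearest boundary.** Moving by the full distance to the boundary is an old device. It is the one-dimensional step of the walk on spheres (Muller, 1956) and the stake in bold play (Dubins & Savage, 1965). Using a single averaging radius at each point is the theme of restricted mean-value theorems (Baxter, 1972). Absorbing a finite supremum into the left side of an inequality is also standard. We claim only the use of these devices to prove Theorem 1 and its extension.

## 5 CONCLUSION

For a scalar Gaussian estimate with a one-standard-error acceptance margin, boundary reduction follows from one midpoint inequality at each unsafe parameter. Choosing the step to reach the nearest endpoint treats gaps and rays together and replaces the analysis of the risk function by $2M\le B+M$.

## A COMPLETE PROOFS

### A.1 PROOF OF THEOREM 1

Rescale so that $s=1$. Since $\phi''(x)=(x^2-1)\phi(x)$,

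$$2\phi(x)\le\phi(x-h)+\phi(x+h)\qquad\text{whenever } h\ge0,\ |x|\ge1+h. \tag{4}$$

Let $U=\mathbb R\setminus\bigcup_i(\ell_i,u_i)$, the unsafe set together with $E$. Put $M=\sup_U p\le1$ and $B=\max_E p\le M$.

Take $\theta\in U$ and let $h$ be its distance to $E$. For every $i$, either $\theta+h\le\ell_i$ or $\theta-h\ge u_i$. Thus both points $\theta\pm h$ lie in $U$, and $|y-\theta|\ge1+h$ for all $y\in A$. One of the two points lies in $E$. Integrating (4) with $x=y-\theta$ over $y\in A$ gives

$$2p(\theta)\le p(\theta-h)+p(\theta+h)\le B+M.$$

Taking the supremum over $\theta\in U$ yields $2M\le B+M$, so $M=B$.

The remaining assertions follow from the formula

$$p(\theta)=\sum_{i:\;u_i-\ell_i>2z_i}\big[\Phi(u_i-z_i-\theta)-\Phi(\ell_i+z_i-\theta)\big].$$

It shows that $p$ is continuous. By (1), each endpoint is a limit of unsafe points, so $\sup_{\theta\notin S}p(\theta)=M$. Evaluating the formula at all endpoints takes at most $4K^2$ values of $\Phi$. ∎

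### A.2 THE THREE-POINT INEQUALITY WITHOUT DERIVATIVES

This optional check replaces the use of $\phi''$ in (4). By symmetry assume $x\ge1+h$, and put $t=xh-h^2/2\ge h$. Then

$$\frac{\phi(x-h)+\phi(x+h)}{\phi(x)}=e^t+e^{-t}e^{-h^2}\;\ge\; e^t+e^{-t}-h^2\;\ge\;2+t^2-h^2\;\ge\;2.$$

The first inequality uses $e^{-h^2}\ge1-h^2$ and $e^{-t}\le1$. The second uses the exponential series. ∎

### A.3 PROOF OF PROPOSITION 2

Write $p(\theta)=\int_A f(y-\theta)\,dy$, and let $U$ be the closure of $\mathbb R\setminus S$. Put $M=\sup_U p\le1$ and $B=\sup_{\partial S}p\le M$.

For $\theta\in U$, let $h=\operatorname{dist}(\theta,S)$, which is attained because $S$ is closed and nonempty. Then $[\theta-h,\theta+h]\subseteq U$, and one end of this interval lies in $S\cap U=\partial S$. Every $y\in A$ has distance at least $r$ from this interval. The three points $y-\theta$ and $y-\theta\pm h$ therefore lie in the same convex tail of $f$.

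Integrating the midpoint inequality over $A$ gives $2p(\theta)\le B+M$, and hence $M=B$. Finally, translation is continuous in $L^1(\mathbb R)$, so $p$ is continuous and $\sup_{\theta\notin S}p(\theta)=M$. ∎
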